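# The Best Kernel for Prediction on a Graph with a Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the perceptron can gain from the choice of kernel when it predicts a noise-free labeling of an unweighted graph online. With the Laplacian kernel of Herbster and Pontil it makes $O(\Phi D)$ mistakes, where $\Phi$ is the cut size and $D$ is the diameter. We construct trees on which every kernel, even one designed for the tree and for $\Phi$, can be forced to incur $\Omega(\min\{\Phi D,\ 2^{\gamma\Phi}D^{\Phi/(\Phi+1)}\})$ mistakes, for an absolute constant $\gamma>0$. In the worst case over graphs, the Laplacian kernel is therefore optimal up to a constant factor once $\Phi$ exceeds a constant multiple of $\sqrt{\log D}$. For fixed $\Phi$ it is not optimal. On every connected graph we give a kernel, depending on $\Phi$, which incurs $D^{\Phi/(\Phi+1)}$ mistakes up to polylogarithmic factors, so this exponent is exact. No kernel admits such a guarantee through the margin bound.

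## 1 Introduction

We consider online prediction of the labels of a known graph. On each trial an adversary names a vertex, the learner guesses its binary label, and the label is revealed. The difficulty of a labeling is measured by its *cut size*, the number of edges whose ends are labeled differently. Herbster and Pontil [1] ran the perceptron with an augmented pseudoinverse of the graph Laplacian as its kernel. On noise-free data of cut size $\Phi$ they bounded its mistakes by

$$(4\Phi+1)(R+1)\le(4\Phi+1)(D+1), \tag{1}$$

where $R$ is the resistance diameter and $D$ is the geodesic diameter. The number of vertices does not appear.

Their improvement on the earlier bound of [2] came from redesigning the kernel. We ask how far such redesign can go. Let $P(\Phi,D)$ be the best mistake bound that the perceptron can guarantee on all connected unweighted graphs of diameter at most $D\ge2$, for labelings of cut size at most $\Phi\ge1$. The kernel may depend in any way on the graph and on $\Phi$. We prove that

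$$P(\Phi,D)=\begin{cases}D^{\Phi/(\Phi+1)}\ \text{ up to polylogarithmic factors}, & \Phi\text{ fixed},\\ \Theta(\Phi D), & \Phi\ge C_0\sqrt{\log D},\end{cases} \tag{2}$$

where $C_0$ is an absolute constant. Thus one cut edge costs about $D^{1/2}$ mistakes, two cost about $D^{2/3}$, and the advantage over (1) has vanished by the time there are $C_0\sqrt{\log D}$ of them.

### 1.1 Related work

Several later methods improve on (1) by changing the algorithm. These include nearest neighbors on a spine [3] and online routing [4], each with $O(\Phi\log n)$ mistakes on $n$ vertices, and $p$-seminorm interpolation [5]. Cesa-Bianchi, Gentile and Vitale [6] gave an algorithm which is optimal up to a constant on every tree, where it makes $O(\Phi\log D)$ mistakes. Lower bounds that hold for all algorithms, such as those of [6, 7], therefore cannot give a polynomial dependence on $D$.

The lower bounds that we know for kernel methods are of two kinds. The first kind counts the mistakes of a particular kernel, as for Laplacian interpolation in [3] and Boolean kernels in [8]. The second kind covers all kernels but concerns the margin [9]. We count actual mistakes and cover all kernels. The distinction matters here, since the margin gives the wrong exponent (section 5.1).

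Our lower bound starts from a standard Ramsey homogenization; see [10] for a use of this idea in learning theory. Our upper bound needs versions of the perceptron boundedness theorem [11, 12] and of the absolute convergence of relaxed projections [13] whose constants do not depend on the scaling of the coordinates. We prove these versions. The proof draws on the scale-free bounds for projections of Stewart [14] and on the convex sets used by Dupuis and Ishii [15] for the Skorokhod problem.

### 1.2 Overview

Section 2 fixes notation and proves the scale-free results, which are needed only in section 4. In section 3 we show that any good kernel on a very wide tree is nearly hierarchical on a subtree. We then attack it in two ways to obtain the lower bound (Theorem 3.1). In section 4 we define a layered kernel and prove the upper bound (Theorem 4.1). Section 5 compares the result with margin bounds and with other algorithms.

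## 2 Preliminaries

### 2.1 The perceptron on a graph

Graphs are finite, connected and unweighted. Logarithms written $\log$ are to base 2. Let $\mathbf K$ be a symmetric matrix indexed by the vertices of a graph $G$. The perceptron starts from $\mathbf w=\mathbf 0$ and predicts the sign of the *score* $w(v)$ at a vertex $v$. After a mistake on $v$ with label $y$, it adds $yK(v,\cdot)$ to $\mathbf w$. We call this update a *charge* $(v,y)$.

The value $\operatorname{sign}(0)$ is any fixed element of $\{-1,0,1\}$. By symmetry we assume that it is not $-1$, so a negative example with score zero is a mistake.

Let $M(G,\mathbf K,\Phi)$ be the supremum of the number of mistakes over all example sequences consistent with a labeling of cut size at most $\Phi$. Then

$$P(\Phi,D):=\sup_G\inf_{\mathbf K}M(G,\mathbf K,\Phi),$$

where $G$ has diameter at most $D$ and $\mathbf K$ is positive semidefinite.

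We use Novikoff's bound [16] in the following form. Let $\mathbf K$ be positive definite with diagonal at most $X^2$. Suppose that $T$ charges agree with a labeling $\mathbf u$, and that each satisfies $yw(v)\le\tau$ just before it is added. Then

$$T\le(X^2+2\tau)\,\mathbf u^\top\mathbf K^{-1}\mathbf u. \tag{3}$$

Indeed, at the end $\mathbf u^\top\mathbf K^{-1}\mathbf w=T$ and $\mathbf w^\top\mathbf K^{-1}\mathbf w\le(X^2+2\tau)T$, and the Cauchy–Schwarz inequality gives (3).

In a rooted tree, $|v|$ is the depth of $v$, and $v\wedge v'$ is the deepest common ancestor of $v$ and $v'$. A vertex counts as its own ancestor. Positive *resistances* $r_0,r_1,\dots$ define the kernel

$$K(v,v')=\sum_{j=0}^{|v\wedge v'|}r_j,\qquad\text{for which}\qquad \mathbf u^\top\mathbf K^{-1}\mathbf u=\sum_v\frac{(u(v)-u(\operatorname{parent}v))^2}{r_{|v|}}. \tag{4}$$

Here the parent of the root is a *ground* vertex of value zero. This kernel is positive definite, being the inverse of a grounded weighted Laplacian.

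### 2.2 Perceptron-like sequences with arbitrary scales

Fix $0<\ell_1\le\dots\le\ell_m$ and let $\mathbf L=\operatorname{diag}(\ell_1,\dots,\ell_m)$. Equip $\mathbb R^m$ with the inner product $\langle\mathbf z,\mathbf z'\rangle_*=\mathbf z^\top\mathbf L^{-1}\mathbf z'$. In this subsection $C$ denotes constants that depend only on $m$, and in particular not on $\mathbf L$.

**Lemma 2.1.** *For each $\tau>0$ there are maps $\Psi:\mathbb R^m\to\mathbb R$ and $\pi:\mathbb R^m\to\mathbb R^m$ such that, for all $\mathbf z$:*

1. *$\|\mathbf z\|_*^2\le\Psi(\mathbf z)$, and $\Psi(\mathbf 0)\le C\tau^2/\ell_1$;*
2. *$\Psi(\mathbf z)-\Psi(\mathbf z-\mathbf{La})\le2\mathbf a^\top\pi(\mathbf z)$ for all $\mathbf a\in\mathbb R^m$;*
3. *$\|\mathbf z-\pi(\mathbf z)\|_1\le C\tau$;*
4. *if $\mathbf a\in\{-1,0,1\}^m$ and $\mathbf a^\top\mathbf z\le\tau$, then $\mathbf a^\top\pi(\mathbf z)\le0$.*

*Proof.* By scaling, take $\tau=1$. Put $H_m=1$ and $H_{i-1}=2H_i^2$. Let $A_i$ be the set of integer vectors with entries bounded by $H_i$ in absolute value and with last nonzero coordinate $i$. A *system* $\sigma$ consists of one vector from $A_i$ for each $i$ in a set $I(\sigma)\subseteq\{1,\dots,m\}$. Let $\sigma_i$ be its part with indices at most $i$. Let $F_\sigma=\{\mathbf z:\mathbf b^\top\mathbf z=0\text{ for all }\mathbf b\in\sigma\}$, and let $\pi_\sigma$ be the $*$-orthogonal projection onto $F_\sigma$.

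Suppose that $\mathbf a\in\{-1,0,1\}^m$ does not vanish on $F_\sigma$. Start from $\mathbf a'=\mathbf a$. While $\mathbf a'\in A_i$ with $i\in I(\sigma)$, replace $\mathbf a'$ by $b_i\mathbf a'-a'_i\mathbf b$, where $\mathbf b\in\sigma\cap A_i$. As a functional on $F_\sigma$, $\mathbf a'$ remains a nonzero multiple of $\mathbf a$. The process therefore ends with $\mathbf a'\in A_j$ for some $j\notin I(\sigma)$. The system $\sigma'=\sigma\cup\{\mathbf a'\}$ has $F_{\sigma'}=\{\mathbf z\in F_\sigma:\mathbf a^\top\mathbf z=0\}$.

Solving the triangular equations of $\sigma$ gives a vector $\mathbf f\in F_\sigma$ whose first nonzero coordinate is $j$. Since $\mathbf a'^\top\mathbf f\ne0$, we may scale $\mathbf f$ so that $\mathbf a^\top\mathbf f=1$. Let $\Gamma\ge1$ bound $\|\mathbf f\|_2^2$ over the finitely many pairs $(\sigma,\mathbf a)$. Then $\Gamma$ depends only on $m$, and $\|\mathbf f\|_*^2\le\Gamma/\ell_j$.

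With $\Lambda=\Gamma(m^2+2)^2$, define

$$\rho(\sigma)=\Lambda^{\sum_{i\in I(\sigma)}2^{m-i}},\qquad p(\sigma)=\sum_{i\in I(\sigma)}\frac{\rho(\sigma_i)}{\ell_i},\qquad \Psi(\mathbf z)=\max_\sigma\big\{\|\pi_\sigma\mathbf z\|_*^2+p(\sigma)\big\}.$$

Set $\pi(\mathbf z)=\pi_\sigma\mathbf z$ for a maximizing $\sigma$. Property 1 follows from the empty system and from $p(\sigma)\le C/\ell_1$. Property 2 is the tangent inequality for the maximizing convex quadratic.

For property 3, write $\mathbf z-\pi_\sigma\mathbf z=\sum_i\mathbf d_i$, where $\mathbf d_i=\pi_{\sigma_{i-1}}\mathbf z-\pi_{\sigma_i}\mathbf z$. The vector $\mathbf d_i$ is $*$-orthogonal to $F_{\sigma_i}$, which contains the coordinate vectors $\mathbf e_{i+1},\dots,\mathbf e_m$. Hence $\mathbf d_i$ is supported on the first $i$ coordinates. By maximality,

$$\|\mathbf d_i\|_2^2\le\ell_i\|\mathbf d_i\|_*^2\le\ell_i\big(\|\pi_{\sigma_{i-1}}\mathbf z\|_*^2-\|\pi_\sigma\mathbf z\|_*^2\big)\le\ell_i\big(p(\sigma)-p(\sigma_{i-1})\big)\le m\rho(\sigma).$$

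Thus $\|\mathbf z-\pi(\mathbf z)\|_1\le m^2\sqrt{\rho(\sigma)}\le C$.

For property 4, suppose that $\zeta=\mathbf a^\top\pi_\sigma\mathbf z>0$, and take $j,\sigma',\mathbf f$ as above. Since $\pi_\sigma\mathbf z-\zeta\mathbf f\in F_{\sigma'}$,

$$\frac{\zeta^2\Gamma}{\ell_j}\ge\|\pi_\sigma\mathbf z\|_*^2-\|\pi_{\sigma'}\mathbf z\|_*^2\ge p(\sigma')-p(\sigma)\ge\frac{\rho(\sigma'_j)}{\ell_j}\ge\frac{\Lambda\rho(\sigma)}{\ell_j}.$$

The last step uses $2^{m-j}=1+\sum_{i>j}2^{m-i}$. Therefore $\mathbf a^\top\mathbf z\ge\zeta-m^2\sqrt{\rho(\sigma)}\ge2>\tau$. $\square$

**Corollary 2.1.** *Let $\mathbf z_0=\mathbf 0$ and $\mathbf z_t=\mathbf z_{t-1}+\omega_t\mathbf{La}_t$, where $\omega_t\ge0$, $\mathbf a_t\in\{-1,0,1\}^m$ and $\mathbf a_t^\top\mathbf z_t\le\tau$ for some $\tau>0$. Then $\|\mathbf z_t\|_1\le C\tau$ for all $t$.*

*Proof.* By properties 2 and 4, $\Psi(\mathbf z_t)$ is nonincreasing. Property 1 then gives $|z_{t,1}|\le C\tau$. The other coordinates satisfy the hypothesis with $C\tau$ in place of $\tau$, so we may induct on $m$. $\square$

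The next lemma is dual to the corollary.

**Lemma 2.2.** *Let $\mathbf z_0=\mathbf 0$ and $\mathbf z_t=\mathbf z_{t-1}+\omega_t\mathbf{La}_t$ for $t\le T$, with weights $\omega_t>0$ and nonzero $\mathbf a_t\in[-1,1]^m$. Fix $0\le j\le m$. Call step $t$ good if $\mathbf a_t^\top\mathbf z_t\le0$ and the coordinates of $\mathbf a_t$ after the $j$-th are integers. Let $Q$ be the total weight of the remaining, bad, steps. If $j=0$, then $\sum_t\omega_t\le CQ$. If $j\ge1$, then $|z_{T,j}|\le CQ\ell_j$.*

*Proof.* Take $(\mathbf b_T,\epsilon)=(\mathbf 0,1)$ if $j=0$, and $(\mathbf b_T,\epsilon)=(\mathbf e_j,0)$ otherwise. A good step has $\zeta_t:=-\mathbf a_t^\top\mathbf z_{t-1}\ge\omega_t\mathbf a_t^\top\mathbf{La}_t>0$. Going backwards in time, put $\mathbf b_{t-1}=\mathbf b_t$ at bad steps, and at good steps put

$$\mathbf b_{t-1}=\mathbf b_t+\frac{\omega_t}{\zeta_t}(\epsilon-\mathbf a_t^\top\mathbf b_t)\,\mathbf{La}_t .$$

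At a good step, substitution gives $\langle\mathbf z_t,\mathbf b_t\rangle_*-\langle\mathbf z_{t-1},\mathbf b_{t-1}\rangle_*=\epsilon\omega_t$. Hence

$$\langle\mathbf z_T,\mathbf b_T\rangle_*=\epsilon\sum_{t\text{ good}}\omega_t+\sum_{t\text{ bad}}\omega_t\,\mathbf a_t^\top\mathbf b_t ,$$

and it suffices to show that $\|\mathbf b_t\|_1\le C$.

Each backward move goes $*$-orthogonally towards the hyperplane $\mathbf a_t^\top\mathbf b=\epsilon$ and does not cross it. It thus adds a nonnegative multiple of $\mathbf{La}$, where $\mathbf a=\pm\mathbf a_t$ and $\mathbf a^\top\mathbf b_{t-1}\le\epsilon$. For $j=0$, Corollary 2.1 applies directly. For $j\ge1$, the moves do not increase $\|\mathbf b\|_*^2$, which starts at $1/\ell_j$. So the first $j$ coordinates stay in $[-1,1]$, and Corollary 2.1 with $\tau=m$ bounds the others. $\square$

## 3 Prediction with an arbitrary kernel

Let $T_{N,d}$ be the complete $N$-ary tree of depth $d$. Its vertices are the words of length at most $d$ over $\{1,\dots,N\}$, and its leaves are ordered lexicographically. A labeling of a subtree containing the root extends to the whole tree with no new cut edges. We may therefore work inside such a subtree.

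### 3.1 A subtree on which the kernel is hierarchical

**Lemma 3.1.** *Let $d\ge1$ and $B\ge2$ be integers, let $\delta=1/(100B^2)$, and let $N$ be sufficiently large in terms of $d$ and $B$. Suppose that $\mathbf K$ is symmetric and $M(T_{N,d},\mathbf K,1)<B$. Then $T_{N,d}$ contains a copy of $T_{B+2,d}$ with the same root, whose internal vertices $c$ carry numbers $\kappa(c)>0$ such that*

$$|K(x,x')-\kappa(x\wedge x')|\le\delta\,\kappa(x\wedge x')\quad\text{for distinct leaves }x,x', \tag{5}$$

$$\kappa(c')\ge(1+1/B)\,\kappa(c)\quad\text{for each internal child }c'\text{ of }c. \tag{6}$$

*Proof.* A *fork* at $c$ is a triple of leaves $x<x'<x''$ under three different children of $c$. Write $\alpha=K(x,x')$ and $\beta=K(x',x'')$. Color the fork by the first case that applies:

- color I if $\alpha\le0$;
- color II if $\beta\ge B\alpha$;
- color III if $\alpha\ge B\beta$;
- otherwise, the integer $\lfloor(8/\delta)\ln(\beta/\alpha)\rfloor$.

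The number of colors is bounded in terms of $B$.

Put $n=3B+4$. We first find a copy of $T_{n,d}$ in which the color of a fork depends only on the depth of $c$. Assign increasing letters from a set $H\subseteq\{1,\dots,N\}$ to the non-root vertices of $T_{n,d}$ in breadth-first order. Map each vertex to the word spelled by its root path. The image of a fork at depth $j$ is determined by its set of $j+3(d-j)$ letters: the smallest $j$ form the common prefix, and the rest are dealt to the three leaves in turn. Ramsey's theorem for uniform hypergraphs, applied once for each $j$, supplies a suitable $H$.

Fix $c$ in this copy, and pick a leaf $x_i$ under its $i$-th child for each $i$. Each of the first three colors would give at least $B$ mistakes with cut size at most one.

- In color I, present $x_1,\dots,x_B$ as negative. Every score is nonnegative.
- In color II, present $x_{B+1}$ as negative and then $x_1,\dots,x_B$ as positive. The score of $x_t$ is $\sum_{i<t}K(x_i,x_t)-K(x_t,x_{B+1})<0$.
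- In color III, present $x_1$ as negative and then $x_{B+1},\dots,x_2$ as positive, with the same effect.

So the color is an integer $i$. The number $\ln(K(x_4,x_5)/K(x_1,x_2))$ is the sum of the log-ratios of the forks with indices $124,245$. It is also the sum for $123,234,345$. This forces $-2\le i\le1$, so every fork at $c$ has $|\ln(\beta/\alpha)|\le\delta/4$.

Set $\kappa(c)=K(x_{n-1},x_n)$. Let $x<x'$ lie under different children among the first $n-2$. The forks $(x,x',x_{n-1})$ and $(x',x_{n-1},x_n)$ give (5). The required subtree keeps children $B+1,\dots,2B+2$ of each vertex.

Suppose that (6) fails for a kept child $c'$ of $c$. Label the subtree of $c'$ positive and the rest negative. Take a leaf $p_t$ under the $t$-th child of $c'$. Put $q_t=x_t$ if the color at $c$ is nonnegative, and $q_t=x_{n-1-t}$ otherwise. In both cases $K(q_t,p_i)\ge K(q_t,q_i)$ for $i<t\le B$.

Present $q_1,p_1,q_2,p_2,\dots$. The score of $q_t$ is nonnegative. For $t\le\lceil B/2\rceil$, the score of $p_t$ is at most

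$$\kappa(c)\big[(t-1)(1+\delta)(1+1/B)-t(1-\delta)\big]\le\kappa(c)\big[-1+(t-1)/B+3\delta t\big]<0 .$$

This gives $B$ mistakes, a contradiction. $\square$

For sections 3.2 and 3.3, fix a symmetric $\mathbf K$ with $1\le M:=M(T_{N,d},\mathbf K,\Phi)\le\Phi d$. Put $B=M+1$ and work in the subtree of Lemma 3.1.

We shall build sequences of distinct leaves, of cut size at most $\Phi$, in which each example is a mistake provided that fewer than $B$ examples precede it. Such a sequence has at most $M$ terms, so the proviso may be assumed throughout. After examples $(x_t,y_t)$, the *ideal score* of a new leaf $x$ is $\bar w(x)=\sum_ty_t\kappa(x\wedge x_t)$. By (5),

$$|w(x)-\bar w(x)|\le\frac{\max_t\kappa(x\wedge x_t)}{100B}. \tag{7}$$

A *trunk* is a path $c_0,\dots,c_{d-1}$ from the root in which, for $j\ge1$, the vertex $c_{j+1}$ maximizes $\kappa$ among the children of $c_j$. The first step is unrestricted. Given a trunk, write $\kappa_j=\kappa(c_j)$.

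A leaf has *level* $j$ if its deepest ancestor on the trunk is $c_j$. It is *fresh* if no earlier example lies under the same child of $c_j$. Fresh leaves exist at every level, and all fresh leaves of one level have the same ideal score. Finally, a *band* is a maximal nonempty set of levels with the same value of $\lfloor\log\kappa_j\rfloor$. By (6), a band is an interval of at most $B$ levels.

### 3.2 Trunks with many bands

When there are many bands, each additional cut edge multiplies the number of mistakes.

**Lemma 3.2.** *Every trunk has at most $27\Phi M^{1/\Phi}$ bands. If $\Phi\ge11$ and $d$ exceeds an absolute constant, then some trunk has at most $d^{1/8}$ bands.*

*Proof.* Consider a trunk with $\lambda$ bands and an integer $k\ge1$ with $m=\lfloor\lambda/(3k)\rfloor\ge8$. Choose one level from each of the 3rd, 6th, 9th, … bands, so that successive values of $\kappa$ have ratio at least 4. Form $k$ groups of $m$ consecutive chosen levels.

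First present a fresh leaf of level $d-1$, labeled against the prediction. Then process the groups from the deepest to the shallowest. Let $h\ne0$ be the sum of the labels so far, and suppose that $h>0$; the other case is symmetric. Visit the levels $j$ of the current group in increasing order. At each, present fresh negative leaves for as long as their ideal score exceeds $\kappa_j/4$. All of these are mistakes by (7).

At the first level, the ideal score starts at $h\kappa_j$. When level $j$ is finished, its ideal score exceeds $-3\kappa_j/4$. So at the next level $j'$ the ideal score starts above

$$-\tfrac34\kappa_j+h(\kappa_{j'}-\kappa_j)\ge\tfrac9{16}h\kappa_{j'} .$$

Each level thus receives at least $9h/16-1/4\ge h/4$ examples. After the group, the sum of the labels has changed sign and has absolute value at least $mh/8$.

In total we obtain at least $(m/8)^k$ mistakes. The cut size is $k$: we cut the edge above the first leaf, and one trunk edge between each two consecutive groups. Taking $k=\Phi$ shows that $\lfloor\lambda/(3\Phi)\rfloor\le8M^{1/\Phi}$, which gives the first claim.

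Now suppose that every trunk has more than $d^{1/8}$ bands. Label the root negative. Run the construction on a trunk through an unused child of the root, choosing $k\in\{9,10\}$ so that the last group is positive. Then present fresh negative leaves of level 0 until the labels sum to zero. These are mistakes, since their ideal scores are at least $\kappa_0$.

This uses at most 11 cut edges, and it leaves ideal score zero under every unused child of the root. We can therefore carry it out $\lfloor\Phi/11\rfloor$ times, which yields $\Omega(\Phi d^{9/8})$ mistakes. For large $d$ this contradicts $M\le\Phi d$. $\square$

### 3.3 Trunks with long bands

In a band of $n$ levels, one cut edge can hide about $n$ positive examples among negative ones. With several long bands we can amplify the scores, and each cut edge then hides more.

**Lemma 3.3.** *Let $k\ge0$ be an integer, $g=2^k$, $n\ge4g$ and $\Phi\ge160(k+1)$. If a trunk has $q(k):=8k(k+2)+1$ bands of at least $n$ levels each, then $M\ge\Phi gn/(320(k+1))$.*

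*Proof.* Take every $(2k+4)$-th of these bands, starting with the first. This gives $4k+1$ bands, and values of $\kappa$ in different ones have ratio at least $8g^2$. By pigeonhole, each contains a level $j$ such that $j\pm1$ lie in the same band and

$$\kappa_{j+1}-\kappa_j\le\kappa_j/(n-2)\le2\kappa_j/n. \tag{8}$$

Call these levels $j_1<\dots<j_{4k}<j_*$, and put $\kappa_{j_0}=0$.

*The schedule.* For $1\le i\le4k$, let $S_i$ be the sum of the labels presented so far at levels at least $j_i$. To *discharge* $i$ is to present $|S_i|$ examples of level $j_i$ with label $-\operatorname{sign}S_i$. This subtracts $S_i$ from each of $S_1,\dots,S_i$.

For even $i$ we define a procedure Clear$(i)$. Started when $S_1=\dots=S_i=h$, it brings these sums to zero. Clear$(0)$ does nothing, and Clear$(2)$ discharges 2. For $i\ge4$:

1. Discharge $i-2$, $i-1$ and $i$, in that order. Now $S_1=\dots=S_{i-2}=-2h$, $S_{i-1}=-h$ and $S_i=0$.
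2. Run Clear$(i-2)$.
3. Discharge $i-1$ and then $i-2$.

A *round* is one opening example followed by Clear$(4k)$. The first opening example is negative and has level $j_*-1$. The later ones have level $j_*$ and are positive, negative, positive, and so on. Since $|h|$ doubles at each recursive call, a round has at least $g^2$ examples. It has at most $10k$ discharges, and $|S_i|\le g^2$ at all times.

*Scores of fresh leaves.* At level $j_i$ the ideal score is $\sum_{a\le i}(\kappa_{j_a}-\kappa_{j_{a-1}})S_a$. This is within $2g^2\kappa_{j_{i-1}}\le\kappa_{j_i}/4$ of $S_i\kappa_{j_i}$.

At the start of a round, all $S_i$ vanish. Before a positive opening example, the ideal score at level $j_*$ is therefore $\kappa_{j_{4k}}-\kappa_{j_*-1}\le-3\kappa_{j_*}/8$. Before a negative one other than the first, it is $\kappa_{j_*}-\kappa_{j_*-1}\ge\kappa_{j_*}/(B+1)$. The very first example has true score zero. By (7), every negative example is a mistake if we use a fresh leaf for it.

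*Placing the positive examples.* A positive example has *strength* $g$ if it occurs in a discharge of $i$ while $|S_i|\ge g$. Otherwise it has strength 1. When an example of level $j$ and strength $\mu$ is due, a fresh leaf of level $j$ has ideal score at most $-3\mu\kappa_j/8$.

Collect examples of the same level and strength into successive batches of $\lceil\mu n/8\rceil$. Give each batch an unused child $c'$ of $c_j$ off the trunk, and place its members under distinct children of $c'$. By the definition of a trunk, $\kappa(c')\le\kappa_{j+1}$. By (8), the earlier members of the batch then raise the ideal score by less than $\mu\kappa_j/4$. It remains below $-\kappa_j/8$, so each positive example is also a mistake.

*The cut size.* Label the subtrees of the batches positive and the rest negative. The cut size is the number of batches. A round has at most $(10k+1)g$ positive examples of strength less than $g$. After $t$ examples, the cut size is therefore at most

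$$2(4k+1)+\frac{8t}{gn}+\frac{8(10k+1)g}{n}\Big(\frac t{g^2}+1\Big)\le80(k+1)\Big(1+\frac t{gn}\Big).$$

This is at most $\Phi$ for $t=\lfloor\Phi gn/(160(k+1))\rfloor$. $\square$

### 3.4 The lower bound

**Theorem 3.1.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $\Phi,d\ge1$ there is an $N$ such that every symmetric matrix $\mathbf K$ satisfies*

$$M(T_{N,d},\mathbf K,\Phi)\ge\gamma\min\big\{\Phi d,\ 2^{\gamma\Phi}d^{\Phi/(\Phi+1)}\big\}.$$

*Proof.* Take $N\ge\Phi$ large enough for Lemma 3.1 to hold for every $B\le\Phi d+1$. Write $M$ for the left side. Labeling $\Phi$ distinct leaves against the predictions shows that $M\ge\Phi$. We may therefore assume that $d$ exceeds any given absolute constant. We may also assume that $M\le\Phi d$.

A band has at most $B\le2M$ levels, so Lemma 3.2 gives $d\le54\Phi M^{1+1/\Phi}$. This settles the case $\Phi<160$.

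For $\Phi\ge160$, take a trunk with $\lambda\le d^{1/8}$ bands, of sizes $n_1\ge\dots\ge n_\lambda$. Let

$$k=\big\lfloor\min\{\Phi/160-1,\ \tfrac14\log d\}\big\rfloor .$$

For $0\le l\le k$ and $i\ge q(l)$, Lemma 3.3 gives $n_i\le4\cdot2^k+320(l+1)2^{-l}M/\Phi$. Sum over $i$, using for each $i$ the largest admissible $l$. Since $q(0)=1$ and $\sum_lq(l+1)(l+1)2^{-l}$ converges,

$$d\le4d^{3/8}+O(M/\Phi)\,\big(1+\lambda(k+1)2^{-k}\big).$$

If $k=\lfloor\frac14\log d\rfloor$, then $\lambda(k+1)2^{-k}=O(1)$, and hence $M=\Omega(\Phi d)$. Otherwise $k=\lfloor\Phi/160\rfloor-1$, and the bound $\lambda\le27\Phi M^{1/\Phi}$ gives

$$d=O\big(M/\Phi+2^{-\Phi/200}M^{1+1/\Phi}\big).$$

One of the two terms is $\Omega(d)$, which proves the theorem. $\square$

If $\Phi^2\ge(2/\gamma)\log d$, then $2^{\gamma\Phi}d^{-1/(\Phi+1)}\ge2^{\gamma\Phi/2}=\Omega(\Phi)$. Taking $d=\lfloor D/2\rfloor$ and using (1), we obtain the second line of (2). On a tree the resistance and geodesic diameters coincide, so in this range both forms of (1) are optimal among all kernels.

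## 4 Prediction with a layered kernel

Let $G$ have diameter at most $D\ge2$, and take a breadth-first spanning tree from any root. Its depth is at most $D$, and passing to it does not increase the cut size. Put $s=\lceil D^{\Phi/(\Phi+1)}\rceil$ and $W=4D$. The *layered kernel* is the kernel (4) with

$$r_j=\begin{cases}W^{\lfloor j/s\rfloor}&\text{if }s\text{ divides }j,\\ W^{\lfloor j/s\rfloor}/s&\text{otherwise.}\end{cases} \tag{9}$$

A *layer* consists of the depths with a common value of $\lfloor j/s\rfloor$, and there are at most $\lambda:=\lfloor D/s\rfloor+1$ layers. The attacks of section 3 suggest about $s$ mistakes within layers and $\lambda^\Phi$ mistakes across them. We must show that these costs add and do not multiply. We begin with a single layer.

### 4.1 One layer

Consider a rooted tree of depth less than $s$, with kernel $K(v,v')=1+|v\wedge v'|/s\in[1,2]$. Suppose that $m$ vertices are *marked*, including the root, the leaves, and every vertex with several children.

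The *segment* of a marked vertex is the path to its nearest marked proper ancestor, with resistance $1/s$ per edge. The segment of the root is its edge to the ground, of resistance 1. Each segment is given a sign. A *run* is a sequence of charges $(v_t,y_t)$ in which every charge at an unmarked vertex has the sign of its segment. Write $w_t=\sum_{r\le t}y_rK(v_r,\cdot)$. Constants $C$ again depend only on $m$.

**Lemma 4.1.** *In any run the following hold.*

*(a) If $y_tw_{t-1}(v_t)\le\tau$ for all $t$, where $\tau\ge1$, then $|y_1+\dots+y_t|\le\tau(C\log2s)^m$ for all $t$.*

*(b) If $y_tw_{t-1}(v_t)\le-2$ for all but at most $Q$ charges, then there are at most $(Q+1)(C\log2s)^m$ charges.*

*Proof.* Number the segments by resistance, so that $\ell_1\le\dots\le\ell_m\le1$. Let $z_{t,i}$ be the value of $w_t$ at the lower end of segment $i$ minus its value at the upper end, and put $U_i=\max_t|z_{t,i}|$. Let $a_i(v)$ be the fraction of segment $i$ that lies between the ground and $v$. With $\mathbf a_t=y_t\mathbf a(v_t)$ we have

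$$\mathbf z_t=\mathbf z_{t-1}+\mathbf{La}_t,\qquad \mathbf a_t^\top\mathbf{La}_t\le2 .$$

We also have $K(v,v')=\sum_i\ell_i\min\{a_i(v),a_i(v')\}$. Hence $w_t(v)=\mathbf a(v)^\top\mathbf z_t$ at a marked vertex. In general, define $\beta_t=y_tw_{t-1}(v_t)-\mathbf a_t^\top\mathbf z_{t-1}$. If $v_t$ is interior to segment $i$, at position $\theta_t=a_i(v_t)$, then

$$\beta_t=\ell_i\sum_r\big(\min\{\theta_t,\theta_r\}-\theta_t\theta_r\big)\ge0,$$

where $r$ ranges over the earlier charges interior to that segment.

Divide the interior of each segment into *zones* on which $\lfloor\log\theta\rfloor$ and $\lfloor\log(1-\theta)\rfloor$ are constant. A segment has at most $2\log2s$ zones. If charge $t$ is the $n$-th in its zone, then

$$\beta_t\ge(n-1)\,\ell_i\,\theta_t(1-\theta_t)/4. \tag{10}$$

(a) Fix $j$ and put $\tau_j=\tau+2+\sum_{i<j}U_i$. Restrict all vectors to the coordinates $i\ge j$. Then $\mathbf a_t^\top\mathbf z_t+\beta_t\le\tau_j$. Apply Lemma 2.1 in these coordinates with parameter $2\tau_j$, and put $g_t=\mathbf a_t^\top\pi(\mathbf z_t)$. Step $t$ increases $\Psi$ by at most $2g_t$.

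Suppose that $g_t>0$. By property 4, $v_t$ is interior to a segment $i\ge j$. By property 3, both $g_t$ and $\beta_t$ are at most $C\tau_j$. Write $\mathbf a_t=\bar{\mathbf a}\pm\eta_t\mathbf e_i$, where $\bar{\mathbf a}$ is integral and $\eta_t=\min\{\theta_t,1-\theta_t\}$. If $\eta_tU_i\le\tau_j$, then $\bar{\mathbf a}^\top\mathbf z_t\le2\tau_j$, and properties 3 and 4 give $g_t\le\eta_t(U_i+C\tau_j)$. Otherwise $g_t\le C\tau_j\le C\eta_tU_i$. In both cases,

$$g_t\le C\eta_t(U_i+\tau_j).$$

In a given zone, let the last charge with $g_t>0$ be the $n$-th, with $\eta_t=\eta$. By (10), $(n-1)\eta\le C\tau_j/\ell_i$. So the sum of $\eta_t$ over the charges of the zone with $g_t>0$ is at most $2n\eta\le C\tau_j/\ell_i$. Summing over zones and using property 1,

$$\max_{i\ge j}\frac{U_i^2}{\ell_i}\le\frac{C\tau_j^2}{\ell_j}+C\log(2s)\sum_{i\ge j}\frac{\tau_j(U_i+\tau_j)}{\ell_i}.$$

Call the left side $E^2$, and put $x=\tau_j/\sqrt{\ell_j}$. Then $E^2\le C\log(2s)(xE+x^2)$, whence $U_j\le E\sqrt{\ell_j}\le C\tau_j\log2s$. Induction on $j$ bounds every $U_j$ by $\tau(C\log2s)^m$. This proves (a), because the coordinate of the root segment is $y_1+\dots+y_t$.

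(b) Put $J_i=U_i/\ell_i$ and fix $0\le j\le m$. Regard each charge as a step of weight 1 in Lemma 2.2, with one modification. A nonexceptional charge interior to a segment $i>j$ is replaced by a step of weight $1-\theta_t$ at the upper end and a step of weight $\theta_t$ at the lower end. Their combined effect on $\mathbf z$ is unchanged.

Unsplit nonexceptional charges are good steps. A split step at an end $v$ is good if $y_tw_{t-1}(v)\le-2$. Consider then a bad split step, of weight $\omega$ at $v$, and let $v'$ be the other end. We have

$$-2\ge\omega\,y_tw_{t-1}(v)+(1-\omega)\,y_tw_{t-1}(v')+\beta_t>-2-(1-\omega)U_i+\beta_t .$$

If the charge is the $n$-th in its zone, (10) gives $(n-1)\omega\le4J_i$. Applying this to the last bad step of a given zone at a given end, we see that these bad steps have total weight at most $2n\omega\le8J_i+2$. The total bad weight is thus at most

$$Q_j=Q+C\log(2s)\sum_{i>j}(J_i+1).$$

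Lemma 2.2, applied to each prefix, gives $J_j\le CQ_j$ for $j\ge1$. For $j=0$ it bounds the number of charges by $CQ_0$. Downward induction from $j=m$ completes the proof. $\square$

### 4.2 The upper bound

**Theorem 4.1.** *For every integer $\Phi\ge1$ there is a constant $C_\Phi$ such that, on every connected unweighted graph $G$ of diameter at most $D$, where $D\ge2$, the layered kernel satisfies*

$$M(G,\mathbf K,\Phi)\le C_\Phi\,D^{\Phi/(\Phi+1)}(\log D)^{C_\Phi}.$$

*Proof.* Let $\tilde O$ hide factors of the form $C_\Phi(\log D)^{C_\Phi}$. We stop the perceptron after $D$ mistakes and show that it has made $\tilde O(s+\lambda^\Phi)=\tilde O(D^{\Phi/(\Phi+1)})$ of them. For $D$ large in terms of $\Phi$ this is less than $D$, so the stop never occurs. For the remaining $D$, (3) and (4) give a bound depending only on $\Phi$. A constant labeling causes at most one mistake, so assume that some tree edge is cut.

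*Reduction to pieces.* The *skeleton* consists of all ancestors of lower ends of cut edges. Move each charge $(v,y)$ to the nearest skeleton ancestor $\bar v$ of $v$. This changes no score on the skeleton. The vertex $\bar v$ has label $y$, as does the whole subtree that hangs from the skeleton and contains $v$. Hence $yw(\bar v)\le yw(v)\le0$ when the charge is added.

Delete the skeleton edges between layers, and call the components *pieces*. They form a rooted tree. A charge is *under* a piece $A$ if it lies in $A$ or in a descendant piece.

Let $K_A$ be the kernel of section 4.1 on $A$, and let $\hat v$ be the nearest ancestor of $v$ in $A$. If $A$ is in layer $k$, the resistances of earlier layers sum to at most $4W^{k-1}$. They therefore contribute at most $4DW^{k-1}=W^k$ in absolute value to any score. Dividing by $W^k$, we find that every charge $(v,y)$ in $A$ satisfies

$$y\sum_ry_rK_A(\hat v_r,v)\le1, \tag{11}$$

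where $r$ ranges over the earlier charges under $A$.

Let $\phi(A)\ge1$ count the lower ends of cut edges in $A$ and its descendants. Call $A$ *plain* if it has exactly one child piece $A'$ and $\phi(A')=\phi(A)$. Call it *special* otherwise. Every child of a special piece has smaller $\phi$. So there are at most $\Phi^2$ special pieces, and the plain pieces form chains of length at most $\lambda$ above them.

Call $A$ *$(\tau,Q)$-tame* if the charges under it can be divided into two classes as follows. There are at most $Q$ *loud* charges. The labels of the remaining *quiet* charges, taken in time order, have all partial sums in $[-\tau,\tau]$.

We prove by induction from the bottom that every piece is tame with $\tau=\tilde O(1)$ and

$$Q=\tilde O(\lambda^{\phi(A)-1})\ \text{ if }A\text{ is special},\qquad Q=\tilde O(\lambda^{\phi(A)})\ \text{ if }A\text{ is plain}.$$

A whole chain is treated in one step, so the induction has at most $2\Phi$ stages.

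*Chains.* Consider the chain above a $(\tau,Q)$-tame special piece. Its vertices form a path with a single label $y$. Apply (11) in one of its pieces. The charges under the special piece all have the same $\hat v$, so together they contribute at least $-2(\tau+Q)$. Every other term contributes at least 1.

Each piece of the chain therefore receives at most $2(\tau+Q)+2$ charges. Declare all of them loud. This adds $O(\lambda(\tau+Q+1))$ to $Q$ and leaves $\tau$ unchanged, as required.

*Special pieces.* Let $\tau'$ and $Q'$ be the sums of the parameters of the children of $A$. By induction, $\tau'=\tilde O(1)$ and $Q'+1=\tilde O(\lambda^{\phi(A)-1})$. In $A$, mark the root, the branching vertices, the ends of cut edges, and the vertices to which child pieces attach. There are $O(\Phi)$ marks, they include all leaves of $A$, and the interior of each segment has a single label.

We form two runs in $A$, in time order. The *loud run* receives the loud charges of the children, each moved to $\hat v$. A charge $(v,y)$ in $A$ joins the loud run if that run's current score $w'$ satisfies $yw'(v)\le-2$. Otherwise it joins the *quiet run*.

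By Lemma 4.1(b), the loud run has $\tilde O(Q'+1)$ charges. The quiet charges of the children contribute at most $2\tau'$ in absolute value to (11). So whenever $(v,y)$ joins the quiet run, the score $w''$ of that run satisfies

$$yw''(v)\le2\tau'+3 .$$

By Lemma 4.1(a), the partial sums of the quiet run are $\tilde O(1)$. Take as the quiet class of $A$ this run together with the quiet charges of the children, and as the loud class the loud run. This completes the induction.

*The count.* The quiet run of a special piece consists of correctly labeled vertices of that piece. By (3) and (4), it has at most $(4\tau'+8)(1+4\Phi s)=\tilde O(s)$ charges. Every charge outside these at most $\Phi^2$ runs is loud for the top piece, and there are $\tilde O(\lambda^\Phi)$ of those. $\square$

Together with Theorem 3.1, this proves the first line of (2).

## 5 Discussion

We compare the best kernel first with what margin arguments can certify, and then with algorithms other than the perceptron.

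### 5.1 Margin bounds

The bound (1) is a margin bound. The following observation, an instance of the classical martingale argument on binary trees (see [17]), shows that Theorem 4.1 has no proof of that kind.

**Proposition 5.1.** *Map the vertices of $T_{2,d}$ to vectors $\mathbf x_v$ of norm at most $X$ in a Hilbert space. There is a labeling $\mathbf u$ of cut size 1 such that every $\mathbf w$ with $u(v)\langle\mathbf w,\mathbf x_v\rangle\ge1$ for all $v$ has $\|\mathbf w\|^2X^2\ge d$.*

*Proof.* Let $\mathbf m_c$ be the mean of the vectors of the leaves under $c$. Along a random root-to-leaf path these means form a martingale with $d$ orthogonal increments. Hence some siblings $c,c'$ have $\|\mathbf m_c-\mathbf m_{c'}\|^2\le4X^2/d$. Label the subtree of $c$ positive and the rest negative. Then $2\le\langle\mathbf w,\mathbf m_c-\mathbf m_{c'}\rangle\le2\|\mathbf w\|X/\sqrt d$. $\square$

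For one cut edge on the complete binary tree, the best worst-case margin bound over all kernels is thus $\Theta(D)$. With the layered kernel, the same perceptron makes only $\sqrt D$ mistakes, up to polylogarithmic factors.

### 5.2 Other algorithms and remaining gaps

The algorithm of [6], run on a breadth-first tree, makes $O(\Phi\log D)$ mistakes. By Theorem 3.1, no kernel brings the perceptron below a constant multiple of $\sqrt D$ on all graphs, even for $\Phi=1$. The polynomial dependence on the diameter is therefore a property of the update rule itself.

Our hard trees come from Ramsey's theorem and are extremely large. They constrain bounds which, like (1), are independent of the number of vertices, and they are consistent with bounds polylogarithmic in that number.

Three gaps remain. We do not know whether the logarithmic factors in Theorem 4.1 are necessary. Its constants grow too quickly with $\Phi$ to show that $\sqrt{\log D}$ is the exact point at which (1) becomes optimal. Finally, that theorem uses the geodesic diameter, and we do not know whether the resistance diameter can replace it.
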